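# Matchmaking Penalties as Shortest Completions: A Simpler Proof of the Ranking Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Di Noia, Di Sciascio, and Donini rank potential matches by the length of a concept computed by an abduction algorithm. Their ranking theorem says that, for $\mathcal{ALN}$ and simple TBoxes, this penalty is non-symmetric, syntax independent, and monotonic over subsumption.

We derive all three properties from one identity: for unfolded concepts $C$ and $D$, the penalty is the least length of a concept $K$ with $C\sqcap K\equiv C\sqcap D$. The proof is self-contained, and needs neither a structural subsumption algorithm nor uniqueness of normal forms. As in the original setting, names constrained by the TBox are negated only through disjointness axioms. We supply three omitted normalization rules and fix an order for the last step of the algorithm. The theorem is also proved for three other readings of that step.

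We further show that the companion theorem on partial matches is false as printed, and that it holds once one test is removed from its algorithm.

## 1. Introduction

A matchmaker receives an offer $D$ and must order the available counteroffers $C$. If it works on logical descriptions, the order should not depend on their wording. Moreover, a compatible counteroffer should never lose ground by becoming more specific.

Di Noia, Di Sciascio, and Donini (2007), hereafter DDD, define a penalty $p_\sqsubseteq$ through an algorithm *findIrred*, and prove that it meets these requirements. This is their Theorem 3, which we call the ranking theorem. Their proof compares two runs of the algorithm, following the cases of the structural characterization of subsumption. It takes that characterization, and the uniqueness of normal forms, from the literature.

We avoid comparing runs. Call $K$ a *completion* of $C$ to $D$ if
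$$C\sqcap K\equiv C\sqcap D .$$
This condition depends only on the meaning of $C$ and $D$, and it survives any strengthening of $C$. So the length of a shortest completion is syntax independent and monotonic. All that remains is to see that the algorithm finds a shortest completion, and two elementary operations on trees show this. The paper provides:

- a proof of the ranking theorem along these lines, in the setting of Section 3, from the semantics of $\mathcal{ALN}$ alone;
- a counterexample to the antimonotonicity claim in DDD's Theorem 6, which concerns partial matches, and a proof of that theorem for a corrected algorithm.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the ranking theorem. Section 5 treats partial matches, and Section 6 concludes. Appendix A covers other readings of *findIrred*. The proof in Section 4 uses nothing that comes after it.

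## 2. Related Work on Abduction and Difference

The penalties, the algorithms, and the properties studied here are those of DDD. They build on the Concept Abduction of Di Noia, Di Sciascio, Donini, and Mongiello (2003), and on the structural subsumption algorithm of Borgida and Patel-Schneider (1994). Unfolding of TBoxes is standard (Nebel, 1990).

The equation defining a completion is not new. Brandt, Küsters, and Turhan (2002) use it, with minimality under a syntactic preorder, to define a concept difference, following a semantic difference due to Teege (1994). Léger, Rey, and Toumani (2007) give polynomial-time algorithms for both differences in $\mathcal{ALN}$. These works are the closest to ours. DDD discuss difference in their Remark 2, in order to distinguish it from abduction. Our observation is that their penalty is the length of a shortest completion, and that the ranking theorem follows at once. We know of no earlier proof by this route.

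Describing $\mathcal{ALN}$ concepts by words of roles is due to Küsters (1998); see also Baader, Küsters, Borgida, and McGuinness (1999). Our Lemmas 2 and 3 are, in substance, small parts of that theory. We prove them directly.

## 3. Description Logics Basics

### 3.1 Concepts and Trees

An *atom* has one of the forms $A$, $\neg A$, $(\ge n\,R)$, $(\le n\,R)$, where $A$ is a concept name and $R$ is a role. Concepts are built from atoms, $\top$, and $\bot$ by $\sqcap$ and $\forall R$, with the usual semantics. The *length* $|X|$ is the number of occurrences of atoms in $X$, so $|\top|=|\bot|=0$. The symbols $\sqsubseteq$ and $\equiv$, without subscript, refer to the empty TBox.

The *kind* of an atom is the atom with its number, if any, erased. An atom $b$ *dominates* $a$ if it has the same kind and its bound, if any, is at least as tight. The pairs $A,\neg A$, and the pairs $(\ge n\,R),(\le m\,R)$ with $n>m$, are said to *clash*.

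A *path* is a word $w=R_1\cdots R_k$ of roles. We write $\epsilon$ for the empty path, and $\forall w.a$ for $\forall R_1.\cdots\forall R_k.a$. If $a$ is an atom or $\bot$, and appears in $X$ under exactly the quantifiers $\forall R_1,\dots,\forall R_k$, then $(w,a)$ is an *occurrence* of $X$. We say that $X$ *covers* $(w,a)$ if it has an occurrence $(w,b)$ with $b$ dominating $a$.

A *tree* is an interpretation shaped as a rooted tree, with one role on each edge. It satisfies $X$ if its root does. Unravelling an interpretation preserves concept names and numbers of successors, so every satisfiable concept is satisfied by a tree. Since $\forall R$ distributes over $\sqcap$, we have:

$(*)$ A tree satisfies $X$ if and only if, for each occurrence $(w,a)$ of $X$, all nodes at path $w$ satisfy $a$.

### 3.2 Normal Form

A concept is *normal* if it is $\bot$, or a conjunction of atoms and universal quantifications satisfying the following conditions. The empty conjunction is $\top$.

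- **(N1)** There is at most one atom of each kind, and no atom $(\ge 0\,R)$. For each role $R$ there is at most one conjunct $\forall R.Y$, with $Y$ normal and different from $\top$.
- **(N2)** No two of the atoms clash.
- **(N3)** $(\le 0\,R)$ is a conjunct if and only if $\forall R.\bot$ is.

An equivalent normal concept is obtained by the rules in DDD's Appendix A.1, together with three more: drop $(\ge0\,R)$, drop $\forall R.\top$, and add $\forall R.\bot$ beside $(\le 0\,R)$. DDD do not list these three, but the uniqueness of normal forms that they assert requires them.

For normal $X$, let $X_R$ be $Y$ if $X$ has a conjunct $\forall R.Y$, and $\top$ otherwise. Put $X_\epsilon=X$ and $X_{wR}=(X_w)_R$.

Every normal $X\ne\bot$ is satisfiable. Indeed, label a root with the concept names that are conjuncts of $X$. For each conjunct $(\ge n\,R)$, attach $n$ children along $R$ that satisfy $X_R$. They exist by induction, since (N2) and (N3) give $X_R\neq\bot$.

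### 3.3 TBoxes

A *simple TBox* $\mathcal T$ is an acyclic set of axioms $A\equiv X$ and $A\sqsubseteq X$, at most one for each name $A$, together with groups of pairwise disjoint names. A name defined by $\equiv$ belongs to no group.

In DDD, offers and axioms are written without negation, and negated names arise from disjointness (see their Table 1 and the proof of their Theorem 3). We adopt this setting, and also allow the negation of any name that is on no left-hand side and in no group. In particular, all $\mathcal{ALN}$ concepts are allowed when $\mathcal T=\emptyset$.

The *unfolding* $U(X)$ replaces each unnegated name $A$ in $X$ by $U(A)$, defined as follows. If $A\equiv Y$ is an axiom, then $U(A)=U(Y)$. Otherwise $U(A)$ is the conjunction of $A$, of $U(Y)$ if $A\sqsubseteq Y$ is an axiom, and of $\neg B$ for each $B$ declared disjoint from $A$. We write $\hat X$ for the normal form of $U(X)$. This is DDD's $CNF(X,\mathcal T)$.

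**Lemma 1** *If $X\sqsubseteq_{\mathcal T}Y$, then $\hat X\sqsubseteq\hat Y$.*

*Proof.* Given an interpretation $\mathcal I$, define $\mathcal J$ with the same domain and roles by $A^{\mathcal J}=U(A)^{\mathcal I}$. Then $Z^{\mathcal J}=U(Z)^{\mathcal I}$ for every allowed concept $Z$. Hence $\mathcal J$ satisfies the definitions and inclusions of $\mathcal T$. If $A$ and $B$ are declared disjoint, then $U(A)\sqsubseteq\neg B$ and $U(B)\sqsubseteq B$, so $\mathcal J$ separates them. Thus $\mathcal J$ is a model of $\mathcal T$, and $\hat X^{\mathcal I}=X^{\mathcal J}\subseteq Y^{\mathcal J}=\hat Y^{\mathcal I}$. □

## 4. Concept Abduction

A *solution* of the abduction problem for $C$ and $D$ is a concept $H$ such that $C\sqcap H$ is satisfiable and $C\sqcap H\sqsubseteq D$. The penalty calls DDD's algorithm with the empty TBox, and we restate it for that case, keeping its step numbers.

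**Algorithm** *findIrred*$(C,D)$, for normal $C$ and $D$.

- **Step 0.** If $C\sqcap D$ is unsatisfiable, return $\bot$.
- **Steps 1–3.** Let $H$ be the conjunction of the atomic conjuncts of $D$ that are dominated by no atomic conjunct of $C$.
- **Step 4.** For each conjunct $\forall R.E$ of $D$: if $C$ has a conjunct $\forall R.F$, conjoin $\forall R.\mathit{findIrred}(F,E)$ to $H$; otherwise conjoin a copy of $\forall R.E$.
- **Step 5.** Test the conjuncts of $H$ in turn, deleting each one whose removal leaves a solution.
- **Step 6.** Return $H$.

DDD give no order for Step 5, and the length of the output can depend on it. Within each conjunction we test the atoms first, which is the order in which Steps 1–4 produce the conjuncts. We test conjuncts at every depth, as DDD's definition of an irreducible solution requires. Appendix A shows that the theorem also holds if either choice, or both, is reversed.

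**Definition 1** *The penalty for potential matches is $p_\sqsubseteq(C,D,\mathcal T)=|\mathit{findIrred}(\hat C,\hat D)|$.*

### 4.1 Shortest Completions

Given normal $C$ and $D$, call a path $w$ *open* for $(C,D)$ if $C_u\sqcap D_u$ is satisfiable for every prefix $u$ of $w$, including $\epsilon$ and $w$. For an atom $a$, put $w^a=wR$ if $a$ has the form $(\le n\,R)$, and $w^a=w$ otherwise.

**Lemma 2** *A path $w$ is open for $(C,D)$ if and only if some tree satisfying $C\sqcap D$ has a node at $w$.*

*Proof.* In a tree satisfying $C\sqcap D$, a node at $u$ satisfies $C_u\sqcap D_u$. This gives the "if" part.

For the converse, the case $w=\epsilon$ is clear, so let $w=Rv$. Take a tree for $C\sqcap D$ and, by induction, a tree $t$ for $C_R\sqcap D_R$ with a node at $v$. Replace one $R$-subtree of the root by $t$, or attach $t$ along $R$ if there is none. The only conjunct that could become false is $(\le0\,R)$. It is absent by (N3), since $C_R,D_R\ne\bot$. □

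**Lemma 3** *Let $X$ be any concept, and $a$ an atom not of the form $(\ge0\,R)$. If $X\sqsubseteq\forall w.a$, and some tree satisfying $X$ has a node at $w^a$, then $X$ covers $(w,a)$.*

*Proof.* Let $x$ be that node, or its parent if $a$ is an at-most restriction. Then $x$ is at $w$ and satisfies $a$. Make $a$ false at $x$:

- for $A$ or $\neg A$, flip the membership of $x$ in $A$;
- for $(\ge n\,R)$, delete $R$-subtrees of $x$ until $n-1$ remain;
- for $(\le n\,R)$, duplicate an $R$-subtree of $x$ until there are $n+1$.

Every node other than $x$ has the same path, and satisfies the same atoms, as an old node. At $x$, only atoms dominating $a$ have become false. The new tree violates $\forall w.a$, hence $X$. By $(*)$, $X$ has an occurrence $(w,b)$ with $b$ dominating $a$. □

**Lemma 4** *For normal $C$ and $D$, the output $H$ of findIrred$(C,D)$ is a shortest completion of $C$ to $D$.*

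*Proof.* Call an atom occurrence $(w,a)$ of $D$ *missing* if $C$ does not cover it and $w^a$ is open for $(C,D)$.

(a) *$H$ is a completion.* This is clear at Step 0. Steps 1–3 omit only atoms implied by $C$. In Step 4, replacing $E$ by a completion of $F$ to $E$ does not change the meaning of $\forall R.F\sqcap\forall R.E$, so induction applies. Step 5 weakens $H$ while keeping $C\sqcap H\sqsubseteq D$, and therefore keeps $C\sqcap H\equiv C\sqcap D$.

(b) *Every atom occurrence $(w,a)$ of $H$ is missing.* It was taken from $D$, either by Steps 1–3 or by copying, so $C$ does not cover it. For each prefix $u$ of $w$, either the call on $(C_u,D_u)$ passed Step 0, or $C_u=\top$ and $D_u\neq\bot$. Thus $w$ is open.

Suppose now that $a=(\le n\,R)$ and that $C_{wR}\sqcap D_{wR}$ is unsatisfiable. We have $C_{wR}\ne\bot$, since otherwise $C$ would cover $(w,a)$ by (N3). So $D_{wR}\neq\top$, and Step 4 placed $\forall R.\bot$ beside $a$. It came from Step 0 of a recursive call or, if $C_{wR}=\top$, from copying. But $\forall R.\bot$ implies $a$, so Step 5 would have deleted $a$.

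(c) *Every completion $K$ covers every missing occurrence $(w,a)$.* We have $C\sqcap K\equiv C\sqcap D\sqsubseteq\forall w.a$. By Lemmas 2 and 3, $C\sqcap K$ covers $(w,a)$. Since $C$ does not, $K$ does.

By (N1), distinct atom occurrences of $D$ differ in path or in kind, so no occurrence of $K$ covers two of them. Hence (b) and (c) give $|H|\le|K|$. □

### 4.2 Ranking of Potential Matches

**Theorem 1 (Ranking theorem)** *For $\mathcal{ALN}$ concepts and simple TBoxes as in Section 3.3,*
$$p_\sqsubseteq(C,D,\mathcal T)=\min\{\,|K| : \hat C\sqcap K\equiv\hat C\sqcap\hat D\,\}.\tag{1}$$
*Consequently, $p_\sqsubseteq$ is:*

*(i) non-symmetric: $p_\sqsubseteq(C,D,\mathcal T)\ne p_\sqsubseteq(D,C,\mathcal T)$ for some $C,D,\mathcal T$;*

*(ii) syntax independent: its value is unchanged when either concept is replaced by a $\mathcal T$-equivalent one;*

*(iii) monotonic over subsumption: $C_1\sqsubseteq_{\mathcal T}C_2$ implies $p_\sqsubseteq(C_1,D,\mathcal T)\le p_\sqsubseteq(C_2,D,\mathcal T)$.*

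*Proof.* Formula (1) is Lemma 4.

(i) As in DDD, $p_\sqsubseteq(A,\top,\emptyset)=0$ and $p_\sqsubseteq(\top,A,\emptyset)=1$.

(ii) By Lemma 1, such a replacement changes $\hat C$ or $\hat D$ into an equivalent concept. The set in (1) stays the same.

(iii) By Lemma 1, $\hat C_1\sqsubseteq\hat C_2$. Conjoining $\hat C_1$ to both sides of $\hat C_2\sqcap K\equiv\hat C_2\sqcap\hat D$ gives $\hat C_1\sqcap K\equiv\hat C_1\sqcap\hat D$. So the minimum for $C_1$ is taken over a set containing the one for $C_2$. □

DDD state (iii) for potential matches, that is, for counteroffers compatible with $D$. The proof does not need this hypothesis.

**Remark 1** The comparison in Lemma 4 matches each atom of $H$ with its own atom of the same kind in $K$. So Formula (1), (ii), and (iii) remain true if length is computed with any nonnegative weights on kinds. In particular, negated names may be left out of the count, as they are in DDD's proof. This leaves (i) unaffected.

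**Example 1** Let $C=\forall R.(\ge2\,S)$ and $D=B\sqcap(\le3\,R)\sqcap\forall R.(\le1\,S)$. The recursive call stops at Step 0, so Steps 1–4 produce $B\sqcap(\le3\,R)\sqcap\forall R.\bot$. Step 5 reduces this to $B\sqcap\forall R.\bot$, and the penalty is 1. Thus Steps 0 and 5, which DDD's monotonicity argument does not discuss, affect the penalty even for potential matches with an empty TBox.

## 5. Concept Contraction

DDD rank incompatible counteroffers by $p_\bot(C,D,\mathcal T)=q(\hat C,\hat D)$, where $q$ is their algorithm *penaltyPartial*. For normal concepts it is given by $q(\bot,D)=|D|$ and, for $C\neq\bot$,
$$q(C,D)=c(C,D)+\sum_{R}q(C_R,D_R).$$
Here $c(C,D)$ counts the atomic conjuncts of $D$, other than unnegated names, that clash with an atomic conjunct of $C$. The sum runs over the roles $R$ quantified at the top level of $D$ for which either

- $D$ has a conjunct $(\ge x\,R)$, or
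- $C$ has a conjunct $(\ge x\,R)$, *and $D$ has no conjunct $(\le y\,R)$ with $y\le x$*.

DDD also require $R$ to be quantified in $C$. This changes nothing, since $q(\top,E)=0$.

Their Theorem 6 claims that $p_\bot$ is non-symmetric, syntax independent, and *antimonotonic*. The last property says that $p_\bot(C_1,D,\mathcal T)\ge p_\bot(C_2,D,\mathcal T)$ whenever $C_1\sqsubseteq_{\mathcal T}C_2$ and both are incompatible with $D$. This claim is false.

**Example 2** Let $\mathcal T=\emptyset$, $F=(\ge2\,S_1)\sqcap(\ge2\,S_2)$, and $E=(\le1\,S_1)\sqcap(\le1\,S_2)$. Put
$$C_1=(\ge3\,R)\sqcap\forall R.F,\qquad C_2=(\ge1\,R)\sqcap\forall R.F,\qquad D=(\le2\,R)\sqcap\forall R.E .$$
All three are satisfiable, $C_1\sqsubseteq C_2$, and both $C_i$ are incompatible with $D$. For $C_2$ there is no clash at the top level, and the recursive call finds two, so $q(C_2,D)=2$. For $C_1$ there is one clash at the top level, and the italicized test blocks the recursive call. So $q(C_1,D)=1$.

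Let $q'$ and $p'_\bot$ be defined in the same way, without the italicized test. To study them we need a consequence of Lemmas 2 and 3.

**Lemma 5** *Let $C'\sqsubseteq C$ be normal, with $C'_u\neq\bot$ for every prefix $u$ of $w$. Then $C_w\ne\bot$, and $C'$ covers every atom occurrence $(w,a)$ of $C$. Moreover, equivalent normal concepts coincide up to the order of conjuncts.*

*Proof.* The path $w$ is open for $(C',\top)$. By Lemma 2, some tree satisfying $C'$, and hence $C$, has a node at $w$. So $C_w\ne\bot$. If $a=(\le n\,R)$ and $C'_{wR}=\bot$, then $C'$ covers $(w,a)$ by (N3). In every other case $w^a$ is open for $(C',\top)$, and Lemmas 2 and 3 apply.

For equivalent normal concepts, use this in both directions, by induction on $w$. They have $\bot$ at the same paths, and each covers the atom occurrences of the other. By (N1) they coincide. □

**Theorem 2** *In the setting of Section 3.3, both $p_\bot$ and $p'_\bot$ are non-symmetric and syntax independent. The function $p'_\bot$ is antimonotonic over subsumption, while $p_\bot$ is not.*

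*Proof.* For $C=\forall R.\bot$, $D=(\ge1\,R)\sqcap\forall R.A$, and $\mathcal T=\emptyset$, both functions give 2 on $(C,D)$ and 1 on $(D,C)$. Syntax independence follows from Lemmas 1 and 5. Example 2 settles the claim on $p_\bot$.

For $p'_\bot$ we use DDD's induction, which is valid without the test. By Lemma 1, it suffices to consider normal $C'\sqsubseteq C$ and $D$. We show that $q'(C'_w,D_w)\ge q'(C_w,D_w)$ whenever $C'_u\ne\bot$ for all proper prefixes $u$ of $w$. The induction is on the quantifier depth of $D_w$, and $w=\epsilon$ gives the claim.

The recurrence gives $q'(X,Y)\le|Y|$ for all normal $X,Y$. This settles the case $C'_w=\bot$. Otherwise, by Lemma 5, $C_w\neq\bot$ and each atomic conjunct of $C_w$ is dominated by one of $C'_w$. So every clash and every role counted for $C_w$ is counted for $C'_w$. The inductive hypothesis compares the summands. □

The correction has a price. In Example 2, $q'(C_1,D)=3$, although giving up $(\ge3\,R)$ alone restores compatibility. So $p'_\bot$ need not equal the length of the part given up by contraction, as DDD's Theorem 5 asserts of $p_\bot$.

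## 6. Conclusion

In DDD's setting, with the conventions of Sections 3 and 4, the penalty for potential matches is the length of a shortest completion. Syntax independence and monotonicity then hold because the set of completions depends only on meaning, and grows when the counteroffer is strengthened. The only model theory needed is grafting one tree into another and falsifying one atom at one node.

The printed theorem on partial matches cannot be proved, since its antimonotonicity claim is false. We have proved its other two claims, and all three for a corrected penalty.

## Appendix A. Other Readings of Step 5

Step 5 could test only the top-level conjuncts of the current call. It could also test quantifications before atoms. We show that Theorem 1(i)–(iii) hold under all four combinations of these choices.

Parts (a) and (c) of Lemma 4, and the first paragraph of (b), do not depend on the reading. So the output $H$ contains all missing occurrences. Any other atom occurrence of $H$ is an occurrence $(w,(\le n\,R))$ of $D$ that $C$ does not cover, with $w$ open and $wR$ not open. Consider any such occurrence of $D$. As in (b), $C_{wR}\ne\bot$, and Step 4 places $\forall R.\bot$ beside it.

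We claim that $H$ retains $(wR,\bot)$ or $(w,(\le0\,R))$. Take a tree for $C\sqcap D$ with a node at $w$. This node has no $R$-child, since $wR$ is not open. Attach one that satisfies $C_{wR}$. The new tree satisfies $C$ and, by Lemma 2, violates $D$. So it violates $H$, and the two occurrences above are the only ones of $H$ that it can violate.

If $n\ge1$, then $\forall R.\bot$ stays. Also $D_{wR}\ne\bot$, so $C_{wR}\neq\top$ and the atom is at the top level of a call. It is therefore deleted under every reading.

If $n=0$, whichever of the two equivalent conjuncts is tested first is deleted, and the other stays. If neither is tested on its own, both stay.

Hence the penalty is the minimum in (1) plus a correction. With atoms first at every depth, the correction is zero. With quantifications first, it counts the occurrences $(w,(\le0\,R))$ of $D$ such that

1. $w$ is open for $(C,D)$, and
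2. $C$ does not cover the occurrence.

With atoms first at the top level only, it counts those among them that were copied, that is, those for which also

3. $w\ne\epsilon$ and $C_w=\top$.

Let $C'\sqsubseteq C$ be normal, and let an occurrence be counted for $C'$. Condition 1 passes to $C$ by Lemma 2, and condition 2 by Lemma 5. For condition 3, suppose $C'_w=\top$ and $C_w\ne\top$. Lemma 5 gives $C_w\neq\bot$, so by (N1) and (N3), $C$ has an atom at some path extending $w$. By Lemma 5, $C'$ covers it, which contradicts $C'_w=\top$.

So the correction is monotonic, and (iii) follows. Part (ii) follows from Lemmas 1 and 5, and the example for (i) is unchanged.
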